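# A trust-region method with globally accurate steps for optimization problems constrained by elliptic variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed optimal control of elliptic variational inequalities, scalar or vectorial, whose non-smooth term is an arbitrary pointwise convex functional. We show that the non-convex trust-region subproblem, with the variational inequality kept exact, can be solved to global accuracy. A number of state solves polynomial in $1/\varepsilon$ gives a step whose model value exceeds the infimum over the whole $L^2$-ball of radius $\Delta$ by at most $\varepsilon\Delta$. The step may be longer than $\Delta$ by a factor polynomial in $1/\varepsilon$. The resulting deterministic method certifies near-minimality on entire neighborhoods at polynomial cost, and all its accumulation points in function space are Bouligand stationary. We use no differentiability of the control-to-state map, no hypothesis on active sets and no maximum principle. For variational inequalities given by general positive definite matrices, the same subproblem is NP-hard.

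## 1. Introduction

The reduced objective of an optimization problem constrained by a variational inequality (VI) is in general neither convex nor differentiable. Its Clarke and Mordukhovich stationary points may admit directions of first-order descent. Bouligand (B-) stationarity excludes such directions, but it is much harder to reach by an algorithm.

In function space, regularization, bundle and implicit programming methods come with guarantees of Clarke type or weaker, unless further hypotheses are imposed [7, 14, 15, 16]. In finite dimensions, B-stationary points can be computed by methods that work with the complementarity structure [18, 24]. Their guarantees concern one fixed problem, whereas sign conditions on multipliers can be lost under weak limits in Sobolev spaces [13].

For VIs of the second kind, Christof, De los Reyes and Meyer [5] introduced a finite-dimensional trust-region method whose model collects derivatives from a neighborhood of the iterate; see [8] for total variation terms. That model needs one adjoint solve for every subset of the possibly biactive indices, and the limit points are Clarke stationary. The authors name the computation of stronger stationary points as a remaining challenge. In function space, even the directional derivative of the state is delicate: it is obtained in [6] under structural assumptions on the solution.

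Dimension-free polynomial bounds are available for Goldstein stationarity, a relaxation of Clarke's notion [26], also for bilevel problems [19]. For general Lipschitz functions, one cannot approach points with a small subgradient at such a cost [20].

The purpose of this paper is to show that elliptic VIs allow a much stronger guarantee. Let $f$ be the reduced objective on $L^2(\Omega)$, $\Omega\subset\mathbb R^n$. We construct a deterministic method which, given $\delta\in(0,1/2]$, solves $O(\delta^{-c})$ convex problems and returns a control $u$ with

$$
f(u+d)\ \ge\ f(u)-C\max\{\|d\|,\delta\}^{1+\theta}\qquad\text{for all }\|d\|\le 1. \tag{1.1}
$$

Here $\theta>0$ depends only on $n$, and $c$ does not depend on the non-smooth term. Inequality (1.1) concerns all controls in a ball and involves no multipliers. It survives the limit $\delta\to0$ and then implies B-stationarity. The result covers the continuous version of the problem in [5], obstacle problems, and elasticity with Signorini contact and Tresca friction. We know of no earlier polynomial bound for a guarantee like (1.1) in any of these cases. The exponent $c$ is very large, so this is a complexity theorem and not yet a practical solver.

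The main work is to solve the trust-region subproblem to global accuracy (Theorem 4.3). Compactness alone would give an exhaustive search of exponential size. We prove instead that unrelated solutions of the VI can be glued together at an additive cost, and that the solutions restricted to a small cube have a computable net of polynomial size. The search then splits into independent local searches.

Several tools are borrowed. Gluing is the principle of the partition of unity method [2]; see [22] for a nonlinear version. Our local nets are inspired by the local approximation spaces of [1], and they rely on classical exponentially weighted energy estimates. Averaging over shifted grids is the strategy of [17]. Minimization over balls is studied as an oracle for convex problems in [4], and the best decrease in a trust region is used for lower-$C^2$ functions in [11].

Section 2 contains the outer algorithm and its analysis for a general objective. Section 3 introduces the VIs and proves the gluing and approximation results. In Section 4 we solve the subproblem and deduce the main theorem. Section 5 shows that the result has no analogue for general matrices.

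### 1.1. Notation

The norm and scalar product of the control space $H$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $B_\Delta(u)$ is a closed ball in $H$. We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for dual pairings, and $s_\pm=\max\{\pm s,0\}$.

## 2. A Trust-Region Algorithm with Globally Accurate Steps

Let $H$ be a Hilbert space, let $f:H\to\mathbb R$ be continuous and bounded below, and let $u_0\in H$.

**Definition 2.1.** A point $\bar u$ is *B-stationary* if
$$\liminf_{d\to0}\frac{f(\bar u+d)-f(\bar u)}{\|d\|}\ge0 .$$

In particular, every directional derivative that exists at $\bar u$ is non-negative. For the moment we assume that good steps are available. They are constructed in Section 4.

**Assumption 2.2 (Step).** There are $\theta\in(0,1]$ and $K\ge0$ such that, whenever $f(u)\le f(u_0)$ and $0<\Delta\le1$, we can compute $d(u,\Delta)\in H$ with
$$
f(u+d(u,\Delta))\le\inf_{B_\Delta(u)}f+K\Delta^{1+\theta}.
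$$

The step itself need not belong to $B_\Delta(0)$. As in [5], the radius is reset after a successful step.

**Algorithm 2.3 (Outer iteration).** Set $\Delta_0=1$. For $i=0,1,2,\dots$:

1. Compute $d_i=d(u_i,\Delta_i)$.
2. If $f(u_i+d_i)\le f(u_i)-\Delta_i^{1+\theta}$, set $u_{i+1}=u_i+d_i$ and $\Delta_{i+1}=1$ (successful step).
3. Otherwise set $u_{i+1}=u_i$ and $\Delta_{i+1}=\Delta_i/2$ (null step).

### 2.1. Convergence Analysis

**Proposition 2.4.** *Let Assumption 2.2 hold. If $\Delta_i<1$, then*
$$
f(u_i+d)\ge f(u_i)-4(K+1)\max\{\|d\|,\Delta_i\}^{1+\theta}\qquad\forall\,\|d\|\le1. \tag{2.1}
$$
*For $0<\delta\le1/2$, a radius $\Delta_i\le\delta$ is reached after at most*
$$\big(1+(f(u_0)-\inf f)\,\delta^{-1-\theta}\big)\big(1+\log_2(1/\delta)\big)$$
*iterations.*

*Proof.* The radii $1,1/2,\dots,2\Delta_i$ have all led to null steps at the point $u_i$. For each such radius $\Delta$, Assumption 2.2 gives
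$$\inf_{B_\Delta(u_i)}f\ge f(u_i)-(K+1)\Delta^{1+\theta}.$$
The smallest of them with $\Delta\ge\|d\|$ satisfies $\Delta\le2\max\{\|d\|,\Delta_i\}$. This proves (2.1).

As long as all radii exceed $\delta$, each successful step lowers $f$ by at least $\delta^{1+\theta}$, and at most $1+\log_2(1/\delta)$ iterations are spent at one point. This gives the iteration bound. ∎

**Theorem 2.5.** *Let Assumption 2.2 hold. There is a sequence $\delta_i\to0$ such that (2.1) holds with $\delta_i$ in place of $\Delta_i$ for all large $i$. Every accumulation point $\bar u$ of the iterates satisfies*
$$
f(\bar u+d)\ge f(\bar u)-4(K+1)\|d\|^{1+\theta}\qquad\forall\,\|d\|\le1 \tag{2.2}
$$
*and is therefore B-stationary.*

*Proof.* If only finitely many steps are successful, take $\delta_i=\Delta_i$. Otherwise let $i'\ge i$ be the next successful iteration and take $\delta_i=\Delta_{i'}$. Then $u_{i'}=u_i$. Moreover $\delta_i\to0$, because the sum of $\Delta_{i'}^{1+\theta}$ over all successful iterations is at most $f(u_0)-\inf f$. Proposition 2.4 gives the first claim, and continuity of $f$ gives (2.2). ∎

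### 2.2. A One-Dimensional Example

Take the solution map $S(u)=\frac12\operatorname{sgn}(u)(|u|-1)_+$ from the first experiment in [5], and let
$$f(u)=\tfrac12(S(u)-1)^2+\tfrac12(u-1)^2.$$
The one-sided slopes of $f$ at $u=1$ are $0$ and $-1/2$. This point is Clarke and Mordukhovich stationary, and zero is a limit of derivatives there. A method that only looks for small generalized gradients may thus stop at $u=1$. Inequality (2.2) excludes this point.

## 3. Variational Inequalities with a Pointwise Non-Smooth Term

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain and $H=L^2(\Omega;\mathbb R^m)$. Let $V$ be a closed subspace of $H^1(\Omega;\mathbb R^m)$ that contains $H_0^1(\Omega;\mathbb R^m)$. We study
$$
\min_{u\in H}\ f(u):=J(S(u),u), \tag{P}
$$
where $y=S(u)\in V$ solves
$$
\langle Ay,v-y\rangle+\varphi(v)-\varphi(y)\ge\langle u,v-y\rangle\qquad\forall\,v\in V. \tag{VI}
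$$

**Assumption 3.1 (Data).**

(a) $V$ is invariant under multiplication by scalar Lipschitz functions.

(b) The operator $A:V\to V^*$ has the form
$$\langle Ay,v\rangle=\int_\Omega\sum_{i,j}a_{ij}\partial_jy\cdot\partial_iv+a_0y\cdot v\,dx,$$
with matrices $a_{ij}$ that are Lipschitz in $x$ and a bounded matrix $a_0$. There is $\alpha>0$ with $\langle Av,v\rangle\ge\alpha\|v\|_V^2$ on $V$.

(c) $\varphi:V\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. It is *pointwise* in the sense that, for all $y,z\in V$ and all Lipschitz $\zeta:\overline\Omega\to[0,1]$,
$$
\varphi(y+\zeta(z-y))+\varphi(z+\zeta(y-z))\le\varphi(y)+\varphi(z). \tag{3.1}
$$

(d) $J:V\times H\to\mathbb R$ is bounded below and has a derivative that is Lipschitz continuous with constant $L$.

Conditions like (3.1) are familiar from integral representation theory; cf. [3]. The inequality holds for integrals of convex functions of $y(x)$ over $\Omega$ or over parts of $\partial\Omega$, for indicators of pointwise convex constraints, and for sums of these. Examples are:

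- $A=-\Delta$ with $\varphi(y)=\int_\Omega|y|$, which is discretized in [5];
- obstacle problems with one or two obstacles, and monotone non-smooth semilinear equations;
- linear elasticity, clamped on part of the boundary, with Signorini and Tresca conditions.

It is standard that $S:V^*\to V$ is well defined and Lipschitz with constant $1/\alpha$.

From now on, $C$, $c$ and $k_0$ denote constants that depend only on $n$, $m$, $\Omega$, $\alpha$ and the norms of the coefficients. **They do not depend on $\varphi$, $J$, $u$ or $\Delta$.** We fix Stein's extension operator $E$ from $\Omega$ to $\mathbb R^n$, which is bounded for both the $L^2$- and the $H^1$-norms [25, Ch. VI].

Fix $u\in H$ and $\Delta>0$, and put
$$
T(d):=\frac{S(u+\Delta d)-S(u)}{\Delta},\qquad d\in V^*.
$$
Then $T(0)=0$, and $T$ is Lipschitz with constant $1/\alpha$. We call $(y,d)$ a *solution pair* if $y=T(d)$, and we call $q=d-Ay$ its *multiplier*.

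For $\sigma>0$ and $v\in H$, there is exactly one solution pair $(z,e)\in V\times H$ with $z+\sigma e=v$. Indeed, this says that $S(u)+\Delta z$ solves (VI) with operator $A+\sigma^{-1}I$ and right-hand side $u+\sigma^{-1}(S(u)+\Delta v)$.

A *state solve* is the exact solution of (VI) with operator $A$ or $A+\sigma^{-1}I$. It is our unit of cost. The remaining work will consist of two linear elliptic solves per step, an evaluation of $J$ and $J'$, and polynomially many linear combinations, products and integrals.

**Lemma 3.2.** *Let $(y,d)$ and $(y',d')$ be solution pairs with multipliers $q$ and $q'$. For every Lipschitz $\zeta\ge0$,*
$$
\langle q-q',\zeta(y-y')\rangle\ge0. \tag{3.2}
$$

*Proof.* We may assume $\zeta\le1$. Let $r\in\partial\varphi(w)$ and $r'\in\partial\varphi(w')$. Add the subgradient inequalities for the points $w+\zeta(w'-w)$ and $w'+\zeta(w-w')$. By (3.1), this gives $\langle r-r',\zeta(w-w')\rangle\ge0$. For $w=S(u+\Delta d)$ and $w'=S(u+\Delta d')$, the subgradients supplied by (VI) satisfy $r-r'=\Delta(q-q')$, and $w-w'=\Delta(y-y')$. ∎

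### 3.1. Gluing of States

For $F\in V^*$ define $\zeta F$ by $\langle\zeta F,v\rangle=\langle F,\zeta v\rangle$. We set
$$
[A,\zeta]y:=A(\zeta y)-\zeta Ay,\qquad \pi(\zeta;y,d):=\langle d-Ay,\zeta(1-\zeta)y\rangle .
$$
If $(y,d)$ is a solution pair and $0\le\zeta\le1$, then $\pi(\zeta;y,d)\ge0$, by (3.2) applied with the pair $(0,0)$.

**Lemma 3.3 (Gluing).** *Let $\zeta_1,\dots,\zeta_I$ be Lipschitz functions with values in $[0,1]$ and disjoint supports. Let $(y_i,d_i)$ be arbitrary solution pairs, and put*
$$
Y=\sum_i\zeta_iy_i,\qquad D=\sum_i\big(\zeta_id_i+[A,\zeta_i]y_i\big).
$$
*Then*
$$\alpha\|T(D)-Y\|_V^2\le\sum_i\pi(\zeta_i;y_i,d_i).$$

*Proof.* Let $q_i$ be the multipliers and $R=\sum_i\zeta_iq_i$, so that $D=AY+R$. The multiplier $q$ of $y=T(D)$ then satisfies $q-R=-A(y-Y)$. Put $\zeta_0=1-\sum_i\zeta_i$, $y_0=0$ and $q_0=0$. By (3.2),
$$
0\le\sum_{i=0}^I\langle q-q_i,\zeta_i(y-y_i)\rangle
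=\langle q-R,y-Y\rangle+\sum_{i=1}^I\langle q_i,\zeta_iy_i\rangle-\langle R,Y\rangle .
$$
The supports are disjoint, so $\langle R,Y\rangle=\sum_i\langle q_i,\zeta_i^2y_i\rangle$. Hence
$$\langle A(y-Y),y-Y\rangle\le\sum_i\pi(\zeta_i;y_i,d_i),$$
and coercivity gives the claim. ∎

The functional $D$ may contain boundary terms, so it need not be an admissible control. For $0<t\le1$ and $F\in V^*$, let $M_tF\in V$ solve
$$
(M_tF,v)+t^4(M_tF,v)_V=\langle F,v\rangle\qquad\forall\,v\in V.
$$

**Lemma 3.4.** *Let $Q$ be an open cube, $\zeta\in C_c^2(Q)$, $y\in V$ and $F=[A,\zeta]y$. Then*
$$
t\,\|M_tF\|+t^{-1}\|F-M_tF\|_{V^*}\le C\|\zeta\|_{C^2}\|y\|_{H^1(Q\cap\Omega)}.
$$

*Proof.* Write $\Theta=\|\zeta\|_{C^2}\|y\|_{H^1(Q\cap\Omega)}$. We have
$$
\langle F,v\rangle=\int_\Omega\sum_{i,j}\big(\partial_j\zeta\,a_{ij}y\cdot\partial_iv-\partial_i\zeta\,a_{ij}\partial_jy\cdot v\big)\,dx .
$$
The functions $\partial_j\zeta\,a_{ij}y$ have $H^1(\Omega)$-norm at most $C\Theta$. Integrate the first term by parts and use the trace inequality $\|v\|_{L^2(\partial\Omega)}^2\le C\|v\|\|v\|_V$ [12, Thm. 1.5.1.10]. This gives
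$$|\langle F,v\rangle|\le C\Theta\|v\|^{1/2}\|v\|_V^{1/2}.$$
Let $h=M_tF$ and $X^2=\|h\|^2+t^4\|h\|_V^2$. Then $X^2=\langle F,h\rangle\le C\Theta X/t$, so $\|h\|\le X\le C\Theta/t$. Finally,
$$\|F-h\|_{V^*}=t^4\|h\|_V\le t^2X\le C\Theta t.\qquad ∎$$

### 3.2. Approximation of Local States

Fix $x_0\in\mathbb R^n$. For $0<\ell\le1$ put
$$
\omega_\ell(x)=e^{-|x-x_0|/\ell},\qquad N_\ell(w)=\|\omega_\ell w\|+\ell\|\omega_\ell w\|_V .
$$

**Lemma 3.5.** *There are constants $\kappa\in(0,1]$ and $C_1$, with the same dependence as $C$, such that the following holds for $\sigma=\kappa\ell^2$. Any solution pairs $(y,d),(z,e)\in V\times H$ satisfy*
$$
N_\ell(y-z)+\ell^2\|\omega_\ell(d-e)\|\le C_1\big\|\omega_\ell\big((y+\sigma d)-(z+\sigma e)\big)\big\|.
$$

*Proof.* Write $\omega=\omega_\ell$, $w=y-z$, $W=\omega w$ and $b=\omega(w+\sigma(d-e))$. We have $|\nabla\omega|\le\omega/\ell$ and
$$
\omega\,\partial_jw=\partial_jW-W\frac{\partial_j\omega}{\omega},\qquad
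\frac1\omega\,\partial_i(\omega^2w)=\partial_iW+W\frac{\partial_i\omega}{\omega}.
$$
Coercivity, applied to $W$, and Young's inequality therefore give
$$\langle Aw,\omega^2w\rangle\ge\tfrac\alpha2\|W\|_V^2-C_0\ell^{-2}\|W\|^2$$
with some $C_0\ge1$. By (3.2) with $\zeta=\omega^2$,
$$\sigma\langle Aw,\omega^2w\rangle\le\sigma(d-e,\omega^2w)=(b-W,W).$$
For $\kappa=1/(2C_0)$ we obtain
$$
\tfrac12\|W\|^2+\tfrac{\alpha\sigma}2\|W\|_V^2\le\|b\|\,\|W\|.
$$
Thus $N_\ell(w)\le C\|b\|$. The bound for $d-e$ follows from $\sigma\omega(d-e)=b-W$. ∎

**Lemma 3.6.** *For each $\varepsilon>0$ there is an integer $\nu$, independent of $x_0$ and of $\ell\le1/2$, and a set $\mathcal X\subset H$ of at most $\nu$ functions with the following property. If $w\in V$ and $N_{2\ell}(w)\le\eta$, then $\|\omega_\ell(w-\eta\chi)\|\le\varepsilon\eta$ for some $\chi\in\mathcal X$.*

*Proof.* We may take $\eta=1$. The function
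$$\hat W(\xi)=\ell^{n/2}E(\omega_{2\ell}w)(x_0+\ell\xi)$$
lies in a ball of radius $C$ in $H^1(\mathbb R^n;\mathbb R^m)$. By Rellich's theorem and the decay of the weight, this ball is precompact in $L^2(e^{-|\xi|}d\xi)$. Fix a finite $\varepsilon$-net of step functions $\hat\chi$ for it, and let $\mathcal X$ consist of the functions
$$\chi(x)=\ell^{-n/2}\omega_{2\ell}(x)^{-1}\hat\chi\big((x-x_0)/\ell\big).$$
Since $\omega_\ell=\omega_{2\ell}^2$, a change of variables gives
$$\|\omega_\ell(w-\chi)\|\le\|\hat W-\hat\chi\|_{L^2(e^{-|\xi|}d\xi)}.\qquad ∎$$

Let $k=2^s$ with $s\ge2$. The *cells* are the sets $\Omega\cap k^{-1}(j+[0,1)^n)$, $j\in\mathbb Z^n$, of positive measure. Let $\Pi$ be the orthogonal projection in $H$ onto the cellwise constant functions. Poincaré's inequality on cubes, applied to $Ev$, gives $\|v-\Pi v\|\le Ck^{-1}\|v\|_V$. By duality,
$$
\|h-\Pi h\|_{V^*}\le Ck^{-1}\|h\|\qquad\forall\,h\in H. \tag{3.3}
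$$

The normalized indicators of the cells, multiplied by the unit vectors of $\mathbb R^m$, form an orthonormal basis of the range of $\Pi$. Let $\mathcal D_k$ be the set of functions in this range with norm at most one and all coefficients in $k^{-n-1}\mathbb Z$. This set is exponentially large in $k$. The next result shows that its states take only polynomially many essentially different forms on a small cube. We put
$$
\mu:=6n+19,\qquad |(y,d)|_Q:=\|y\|_{H^1(Q\cap\Omega)}+\|d\|_{L^2(Q\cap\Omega)}.
$$

**Proposition 3.7 (Local net).** *Let $k\ge k_0$, and let $Q$ be an open cube of side $k^{-3}$. With at most $k^c$ state solves, one can compute a set $\mathcal Z(Q)\subset V\times H$ of at most $k^c$ solution pairs such that:*

1. *$|(z,e)|_Q\le k$ for all $(z,e)\in\mathcal Z(Q)$;*
2. *for every $d\in\mathcal D_k$ there is $(z,e)\in\mathcal Z(Q)$ with $|(T(d)-z,\,d-e)|_Q\le k^{-\mu}$.*

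*Proof.* Let $x_0$ be the center of $Q$. For $j=0,\dots,s$ put
$$
\ell_j=2^{-j}k^{-2},\qquad\sigma_j=\kappa\ell_j^2,\qquad\eta_j=\frac3\alpha\,2^{-j(\mu+7)}.
$$
Let $\mathcal X_j$ be the set from Lemma 3.6 for $\ell=\ell_j$ and $\varepsilon=2^{-\mu-8}/C_1$. Its size is bounded by a constant $\nu$.

For $d\in\mathcal D_k$, let $d^\circ$ equal $d$ on the cells that meet $\{|x-x_0|<1/k\}$, and zero elsewhere. At most $3^n$ cells are involved, so there are at most $(2k^{n+1}+1)^{3^nm}$ different functions $d^\circ$. For each of them and each $(\chi_1,\dots,\chi_s)\in\mathcal X_1\times\dots\times\mathcal X_s$, start from $z_0=0$ and compute solution pairs $(z_j,e_j)$ from
$$
z_j+\sigma_je_j=z_{j-1}+\eta_{j-1}\chi_j+\sigma_jd^\circ,\qquad j=1,\dots,s. \tag{3.4}
$$
Let $\mathcal Z(Q)$ consist of the final pairs $(z_s,e_s)$ that satisfy $|(z_s,e_s)|_Q\le k$. There are at most $\nu^s=k^{\log_2\nu}$ sequences $(\chi_j)$, which gives the bounds on cost and size.

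Now fix $d\in\mathcal D_k$ and $y=T(d)$. Then $N_{\ell_0}(y-z_0)\le3\|y\|_V\le\eta_0$. Suppose that $N_{\ell_{j-1}}(y-z_{j-1})\le\eta_{j-1}$, and choose $\chi_j$ by Lemma 3.6 for $w=y-z_{j-1}$. On the support of $d-d^\circ$ we have $\omega_{\ell_j}\le e^{-k}$. Lemma 3.5 and (3.4) thus give
$$
N_{\ell_j}(y-z_j)+\ell_j^2\|\omega_{\ell_j}(d-e_j)\|\le C_1\big(\varepsilon\eta_{j-1}+e^{-k}\big)\le\eta_j .
$$
In the last step we used $C_1\varepsilon\eta_{j-1}=\eta_j/2$ and $C_1e^{-k}\le\eta_s/2$. The latter holds for $k\ge k_0$, since $\eta_s=3\alpha^{-1}k^{-\mu-7}$.

By induction the estimate holds for $j=s$. There $\ell_s=k^{-3}$ and $\omega_{\ell_s}\ge e^{-\sqrt n}$ on $Q$. Hence, for $k\ge k_0$,
$$|(y-z_s,d-e_s)|_Q\le Ck^6\eta_s\le k^{-\mu}.$$
As $|(y,d)|_Q\le1+1/\alpha$, the pair $(z_s,e_s)$ belongs to $\mathcal Z(Q)$ for $k\ge k_0$. ∎

## 4. Solution of the Trust-Region Subproblem

Let $g\in V^*$ and $p\in H$ satisfy $\|g\|_{V^*}+\|p\|\le1$. Linearizing $J$, but not the VI, and rescaling leads to the non-convex subproblem
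$$
\inf_{\|d\|\le1}\ \mathfrak m(d):=\langle g,T(d)\rangle+(p,d). \tag{Q}
$$
Note that $|\mathfrak m(d)|\le C\|d\|$. Throughout this section, $k\ge k_0$ is a power of two.

### 4.1. A Separable Model

Fix $\psi\in C_c^\infty(-1,1)$ with $\psi\ge0$ and $\sum_{j\in\mathbb Z}\psi(\cdot-j)=1$. For $b\in\mathbb Z^n$ define a cube of side $k^{-3}$ and a cutoff function by
$$
Q=k^{-4}\big(b+(0,k)^n\big),\qquad
\zeta_Q(x)=\prod_{i=1}^n\ \sum_{j=b_i+1}^{b_i+k-1}\psi(k^4x_i-j).
$$
Then $\zeta_Q\in C_c^\infty(Q)$, $0\le\zeta_Q\le1$, $\|\zeta_Q\|_{C^1}\le Ck^4$ and $\|\zeta_Q\|_{C^2}\le Ck^8$.

Let $\mathcal Q$ be the family of these cubes that meet $\Omega$. Sorting them by $b$ modulo $k$ splits $\mathcal Q$ into $k^n$ *grids*. Each grid consists of at most $Ck^{3n}$ disjoint cubes.

In each coordinate, a given $j$ occurs for exactly $k-1$ values of $b_i$. Moreover, the $i$-th factor equals one when $b_i+1\le k^4x_i\le b_i+k-1$, and this holds for at least $k-2$ values of $b_i$. Consequently, on $\overline\Omega$,
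$$
\sum_{Q\in\mathcal Q}\zeta_Q=(k-1)^n,\qquad
\sum_{Q\in\mathcal Q}\zeta_Q(1-\zeta_Q)\le(k-1)^n-(k-2)^n\le nk^{n-1}. \tag{4.1}
$$

With $t=k^{-3n-10}$, define the *local cost* of $(y,d)\in V\times H$ by
$$
\gamma_Q(y,d):=\langle g,\zeta_Qy\rangle+\big(p,\ \zeta_Qd+M_t[A,\zeta_Q]y\big)+\sqrt k\,\pi(\zeta_Q;y,d).
$$
Since $(p,M_tF)=\langle F,M_tp\rangle$, one linear solve suffices to evaluate all local costs.

**Lemma 4.1.**

*(a) Let $\mathcal G$ be a grid. For each $Q\in\mathcal G$, let $(y_Q,d_Q)\in V\times H$ be a solution pair with $|(y_Q,d_Q)|_Q\le k$. Then the control*
$$
\hat d=\sum_{Q\in\mathcal G}\big(\zeta_Qd_Q+M_t[A,\zeta_Q]y_Q\big) \tag{4.2}
$$
*satisfies*
$$\|\hat d\|\le Ck^\mu,\qquad \mathfrak m(\hat d)\le\sum_{Q\in\mathcal G}\gamma_Q(y_Q,d_Q)+Ck^{-1/2}.$$

*(b) For every $d\in B_1(0)$ there is a grid $\mathcal G$ with*
$$\sum_{Q\in\mathcal G}\gamma_Q(T(d),d)\le\mathfrak m(d)+Ck^{-1/2}.$$

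*(c) On the set $\{|\cdot|_Q\le k\}$, the function $\gamma_Q$ is Lipschitz for $|\cdot|_Q$ with constant $Ck^{3n+18}$.*

*Proof.* (a) Let $Y$ and $D$ be as in Lemma 3.3, and put $P=\sum_{Q\in\mathcal G}\pi(\zeta_Q;y_Q,d_Q)$. Summing Lemma 3.4 over the grid gives
$$
\|\hat d\|\le Ck^{3n+9}/t=Ck^\mu,\qquad\|\hat d-D\|_{V^*}\le Ck^{3n+9}t=C/k .
$$
By Lemma 3.3 and Young's inequality,
$$
\|T(\hat d)-Y\|_V\le C/k+\sqrt{P/\alpha}\le\sqrt k\,P+Ck^{-1/2}.
$$
The claim now follows from the identity
$$\mathfrak m(\hat d)=\langle g,T(\hat d)-Y\rangle+\sum_{Q\in\mathcal G}\gamma_Q(y_Q,d_Q)-\sqrt k\,P.$$

(b) Let $y=T(d)$ and $q=d-Ay$. The first two terms of $\gamma_Q$ are linear in $\zeta_Q$, and the commutator with a constant vanishes. By (4.1), their sum over all $Q\in\mathcal Q$ equals $(k-1)^n\mathfrak m(d)$. By (3.2), the functional $\zeta\mapsto\langle q,\zeta y\rangle$ is non-negative. Hence (4.1) also gives
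$$
\sum_{Q\in\mathcal Q}\pi(\zeta_Q;y,d)\le nk^{n-1}\langle q,y\rangle\le nk^{n-1}(d,y)\le nk^{n-1}/\alpha .
$$
The average of $\sum_{Q\in\mathcal G}\gamma_Q(y,d)$ over the $k^n$ grids is therefore at most
$$(1-1/k)^n\mathfrak m(d)+n\alpha^{-1}k^{-1/2}\le\mathfrak m(d)+Ck^{-1/2}.$$
Some grid does not exceed the average.

(c) By Lemma 3.4, the linear part of $\gamma_Q$ is bounded by $Ck^8t^{-1}|(y,d)|_Q$, and $k^8t^{-1}=k^{3n+18}$. The term $\pi$ comes from a bilinear form that is bounded by $Ck^4$ with respect to $|\cdot|_Q$. On the given set it contributes at most $Ck^{11/2}$ to the Lipschitz constant. ∎

**Algorithm 4.2 (Step for (Q)).**

1. If $\|p-\Pi p\|\ge k^{-1/2}$, return $\hat d=-k\,(p-\Pi p)/\|p-\Pi p\|$.
2. Otherwise, for every $Q\in\mathcal Q$, compute $\mathcal Z(Q)$ and choose a pair $(y_Q,d_Q)\in\mathcal Z(Q)$ that minimizes $\gamma_Q$.
3. Choose a grid $\mathcal G$ that minimizes $\sum_{Q\in\mathcal G}\gamma_Q(y_Q,d_Q)$.
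4. Return the control (4.2).

**Theorem 4.3.** *Let Assumption 3.1(a)–(c) hold. Algorithm 4.2 uses at most $k^c$ state solves and returns $\hat d\in H$ with*
$$
\|\hat d\|\le Ck^\mu,\qquad\mathfrak m(\hat d)\le\inf_{\|d\|\le1}\mathfrak m(d)+Ck^{-1/2}.
$$

*Proof.* The cost bound follows from Proposition 3.7, because $\mathcal Q$ has at most $Ck^{4n}$ elements.

Suppose that the algorithm stops in step 1. Then $\|\hat d\|=k$ and $(p,\hat d)\le-\sqrt k$. Since $\Pi\hat d=0$, estimate (3.3) gives $\|\hat d\|_{V^*}\le C$. Hence $\mathfrak m(\hat d)\le C-\sqrt k$. For $k\ge k_0$, this is below the infimum in (Q).

Suppose now that $\|p-\Pi p\|<k^{-1/2}$, and let $\|d^*\|\le1$. Round the coefficients of $\Pi d^*$ towards zero to obtain $d\in\mathcal D_k$. There are at most $Ck^n$ coefficients, so $\|d-\Pi d^*\|\le C/k$. By (3.3), we also have $\|d-d^*\|_{V^*}\le C/k$. Furthermore,
$$|(p,d^*-\Pi d^*)|=|(p-\Pi p,d^*)|\le k^{-1/2}.$$
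It follows that
$$
\mathfrak m(d)\le\mathfrak m(d^*)+Ck^{-1/2}.
$$

Let $\mathcal G'$ be the grid that Lemma 4.1(b) provides for $d$. Proposition 3.7, Lemma 4.1(c) and the choice in step 2 give
$$
\gamma_Q(y_Q,d_Q)\le\gamma_Q(T(d),d)+Ck^{3n+18-\mu}\qquad\forall\,Q\in\mathcal Q.
$$
Over the at most $Ck^{3n}$ cubes of $\mathcal G'$, these errors add up to at most $C/k$. By Lemma 4.1(a) and the choice in step 3,
$$
\mathfrak m(\hat d)\le\sum_{Q\in\mathcal G'}\gamma_Q(y_Q,d_Q)+Ck^{-1/2}\le\mathfrak m(d)+Ck^{-1/2}\le\mathfrak m(d^*)+Ck^{-1/2}.
$$
As $d^*$ was arbitrary, the estimate follows. The norm bound is part of Lemma 4.1(a). ∎

### 4.2. Application to the Control Problem

We can now state the main result. Put
$$\theta:=\frac1{4\mu+1}=\frac1{24n+77}.$$

**Theorem 4.4.** *Let Assumption 3.1 hold and let $u_0\in H$. Then (P) satisfies Assumption 2.2, and each step costs at most $C\Delta^{-c}$ state solves. The constant $K$ depends only on $C$, $L$ and $f(u_0)-\inf J$. Algorithm 2.3 has the following properties.*

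*(i) For $0<\delta\le1/2$, it finds after at most $C(1+f(u_0)-\inf f)\,\delta^{-c}$ state solves a control $u$ with*
$$
f(u+d)\ge f(u)-4(K+1)\max\{\|d\|,\delta\}^{1+\theta}\qquad\forall\,\|d\|\le1 .
$$

*(ii) Every accumulation point of the iterates in $H$ satisfies (2.2) and is B-stationary.*

*(iii) If $J(y,u)=j(y)+\frac\lambda2\|u\|^2$ with $\lambda>0$, then every subsequence of the iterates has a subsequence that converges strongly in $H$.*

*Proof.* Let $f(u)\le f(u_0)$ and $0<\Delta\le1$. Evaluate the derivatives of $J$ at $(S(u),u)$, and put
$$
G=1+\|J_y\|_{V^*}+\|J_u\|,\qquad g=J_y/G,\qquad p=J_u/G.
$$
The standard inequality $\|J'\|^2\le2L(J-\inf J)$ bounds $G$ in terms of $L$ and $f(u_0)-\inf J$. Since $J'$ and $T$ are Lipschitz,
$$
|f(u+\Delta d)-f(u)-G\Delta\,\mathfrak m(d)|\le CL\Delta^2\|d\|^2\qquad\forall\,d\in H .
$$
Let $k$ be the smallest power of two with $k\ge k_0\Delta^{-2\theta}$, and set $d(u,\Delta)=\Delta\hat d$ with $\hat d$ from Algorithm 4.2. Theorem 4.3 yields
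$$
f(u+\Delta\hat d)\le\inf_{B_\Delta(u)}f+CG\Delta k^{-1/2}+CL\Delta^2k^{2\mu}
\le\inf_{B_\Delta(u)}f+C(G+L)\Delta^{1+\theta},
$$
because $2-4\mu\theta=1+\theta$. This is Assumption 2.2. Claims (i) and (ii) follow from Proposition 2.4 and Theorem 2.5.

For (iii), the iterates are bounded because $j$ is bounded below. Pass to a subsequence with $u_i\rightharpoonup\bar u$ and $\|u_i-\bar u\|\to r$. For small $\tau>0$, the directions $h_i=\tau(\bar u-u_i)$ have norm at most one. The embedding $H\subset V^*$ is compact, so both $S(u_i)$ and $S(u_i+h_i)$ converge to $S(\bar u)$ in $V$. Therefore
$$
f(u_i+h_i)-f(u_i)\to-\tfrac\lambda2(2\tau-\tau^2)r^2 .
$$
The first part of Theorem 2.5 now gives
$$\tfrac\lambda2(2\tau-\tau^2)r^2\le4(K+1)(\tau r)^{1+\theta}.$$
Dividing by $\tau$ and letting $\tau\to0$ shows that $r=0$. ∎

**Remark 4.5.** Whenever a strong stationarity system is known to follow from B-stationarity, the accumulation points satisfy it. The classical case is the obstacle problem [23]. The algorithm itself never forms an active set or an adjoint equation of the VI.

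## 5. Variational Inequalities with General Matrices

Theorem 4.3 rests on the locality of $A$ and on compactness in a fixed space dimension. Neither is available for the matrix problem of [5], that is, for (VI) in $\mathbb R^N$ with $\varphi=\|\cdot\|_1$ and a general symmetric positive definite $A$. Define $T$ and $\mathfrak m$ for that problem as before, using Euclidean norms.

**Proposition 5.1.** *Fix an integer $c\ge1$. Unless $\mathrm P=\mathrm{NP}$, there is no algorithm with the following property. Given rational $A=A^\top\succeq I$, $u$, $\Delta$, $g$, $p$ and $\varepsilon\in(0,1)$, it runs in time polynomial in the input length and in $1/\varepsilon$, and it returns $\hat d$ with*
$$
|\hat d|\le(N/\varepsilon)^c,\qquad\mathfrak m(\hat d)\le\min_{|d|\le1}\mathfrak m(d)+\varepsilon(|g|+|p|).
$$

The proof is given in Appendix A. It adapts a known type of reduction for piecewise linear functions; cf. [9].

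## 6. Conclusions

For elliptic VIs with a pointwise non-smooth term, the trust-region subproblem can be solved to global accuracy with polynomially many state solves, if the step may leave the trust region by a polynomial factor. This replaces the enumeration of biactive subsets in [5] by independent local searches. It also strengthens the conclusion from Clarke stationarity in finite dimensions to B-stationarity in function space, with the quantitative certificate (1.1).

The result has clear limits. The exponent $c$ is governed by the size of the net in Lemma 3.6, and we have not tried to optimize $c$ or $\theta$. We count exact state solves and do not analyze their discretization. The control must be unconstrained and act on all of $\Omega$. Non-smooth terms that involve $\nabla y$, as in Bingham flow, generally violate (3.1) and are not covered.

## Appendix A. Proof of Proposition 5.1

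It is NP-complete to decide whether a graph with $r$ vertices and edge set $\mathcal E$ has a cut with at least $b$ edges, where $1\le b\le|\mathcal E|$ [10]. For $x'=(\xi,\tau)\in\mathbb R^r\times\mathbb R$ put
$$
h_0(x')=(b-1)\tau_+-\sum_{ij\in\mathcal E}|\xi_i-\xi_j|+r\sum_i\big((\xi_i)_-+(\xi_i-\tau)_+\big).
$$
Each term of the last sum is at least the distance from $\xi_i$ to $[0,\tau_+]$. Project $\xi$ onto $[0,\tau_+]^r$, and use that a convex function attains its maximum over a cube at a vertex. This gives
$$h_0(x')\ge(b-1-\text{maximum cut})\,\tau_+.$$
Thus $h_0\ge0$ for a negative instance. For a positive instance, $h_0(\xi^*,1)\le-1$, where $\xi^*$ is the indicator vector of one side of a maximum cut.

Repeating terms where necessary, write
$$h_0(x')=\sum_{j=1}^\nu s_j(c_j\cdot x')_-$$
with $s_j=\pm1$, $c_j\in\{0,\pm1\}^{r+1}$ and $\nu$ polynomial in $r$. Let $x=(x_0,x')$, and let $e_0$ be the unit vector of the coordinate $x_0$. Let $B$ be the matrix with the $\nu$ rows $(s_j,c_j)$ and $2\nu$ further rows $(1,0)$. Then
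$$
h(x):=\nu x_0+Be_0\cdot(Bx)_-=\nu|x_0|+\sum_js_j(s_jx_0+c_j\cdot x')_-\ \ge\ h_0(x'),
$$
with equality if $x_0=0$.

We use states $y=(x,w)$ with $w\in\mathbb R^{3\nu}$, so that $N=r+2+3\nu$. Choose an integer $\beta\ge1+\|B\|$ of polynomial size, and put
$$
R=(r+1)\beta^2,\qquad\varepsilon=\frac1{4R(\nu+2)},\qquad\rho=(N/\varepsilon)^c,\qquad\Lambda=4R\beta^2\rho .
$$
Define the symmetric matrix $A\succeq I$ by
$$\langle Ay,y\rangle=|x|^2+|w|^2+|\Lambda w-Bx|^2.$$
Let $\bar y=(\mathbf 1,0)$ and $u=A\bar y+\mathbf 1$. Then $S(u)=\bar y$, and the associated subgradient of $\|\cdot\|_1$ is $\mathbf 1$. Put $g=(1+\nu)(e_0,0)$ and $p=-(e_0,0)$, and choose a rational $\Delta$ with $0<\Delta\rho(1+\|A\|)<1$. All these data can be constructed in polynomial time, and $1/\varepsilon$ is polynomial in $r$.

Let $d=(d_x,d_w)$ with $|d|\le\rho$. Passing from $u$ to $u+\Delta d$ changes each component of the state and of the subgradient by less than one. The $x$-components of the state and all components of the subgradient therefore stay positive. Hence $T(d)=(x,w)$ minimizes $\frac12\langle Ay,y\rangle-d\cdot y$ subject to $w\ge0$. Equivalently,
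$$
w=\frac{(\Lambda Bx+d_w)_+}{1+\Lambda^2},\qquad d_x=x+B^\top(Bx-\Lambda w). \tag{A.1}
$$
Since $|x|\le|d|$, the first equation gives $|\Lambda w-(Bx)_+|\le\beta|d|/\Lambda$. Inserting the second equation into $\mathfrak m(d)=(1+\nu)x_0-e_0\cdot d_x$ yields
$$
|\mathfrak m(d)-h(x)|\le\frac{\beta^2|d|}{\Lambda}\le\frac1{4R}. \tag{A.2}
$$
For a negative instance, every admissible output thus satisfies $\mathfrak m(\hat d)\ge-1/(4R)$.

For a positive instance, take $x=(0,\xi^*,1)/R$ and $d_w=0$, and define $w$ and $d_x$ by (A.1). Then $|d|\le\beta^2|x|\le1$, and (A.2) gives $\mathfrak m(d)\le-3/(4R)$. Since $\varepsilon(|g|+|p|)=1/(4R)$, the output must satisfy $\mathfrak m(\hat d)\le-1/(2R)$.

Evaluating $\mathfrak m(\hat d)$ requires one convex quadratic program, which can be solved in polynomial time [21]. The algorithm would therefore decide the cut problem in polynomial time. ∎
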